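# Scenario Separation in Robust Network Design: Convergence Rates and Worst-Case Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Γ-robust network design problem can be solved by dualizing its capacity constraints or by repeatedly adding the most violated demand scenario on every link. We determine the worst-case convergence rate of the second method.

With continuous capacities, $|E|\binom{|K|}{a}$ rounds always recover a fraction $a/\Gamma$ of the price of robustness. For fixed $1\le a\le\Gamma$ and $\varepsilon>0$, we construct undirected networks on which $|K|^a/\mathrm{polylog}|K|$ rounds recover at most $(a-1)/\Gamma+\varepsilon$ of it. In these rounds every master problem has a unique optimum, with integral capacities, so tie-breaking cannot help. For $a=\Gamma$ the method generates a $1/\mathrm{polylog}|K|$ fraction of all scenarios. If Γ is part of the input, it can take exponentially many rounds, and it is PSPACE-hard to predict which of two scenarios it adds first. The instances have large numbers of polynomial encoding length.

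For linear programs with one uncertain capacity row and fixed Γ, our upper and lower bounds agree up to polylogarithmic factors. With integer capacities there are also networks on which no rule for selecting scenarios avoids $\binom{|K|-2}{\Gamma}$ constraints.

## 1 Introduction

A communication network has to be dimensioned before its traffic is known. The model of Bertsimas and Sim [4] protects it against all scenarios in which at most Γ of the $|K|$ demands are at their peak. Written out, this takes $\binom{|K|}{\Gamma}$ constraints per link. Duality replaces them by a system of polynomial size. Alternatively, one can generate them as needed, since a most violated constraint is found by sorting.

The choice between the two approaches has mainly been studied by experiment. Fischetti and Monaci [7] found separation competitive, particularly for linear programs. Bertsimas, Dunning, and Lubin [3] found no uniform winner. For network design, Koster, Kutschka, and Raack [13] call the approaches DUALIZE and SEPARATE and report a clear advantage for DUALIZE. They also observe that the running time of SEPARATE, as a function of Γ, resembles $\binom{|K|}{\Gamma}$, and they attribute this to the number of constraints.

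Counting constraints does not settle the matter. An optimal basis of the linear relaxation contains only polynomially many of them. Moreover, SEPARATE keeps all its cuts and reoptimizes exactly. The question is whether it can be forced to generate a substantial part of all scenarios.

SEPARATE is an instance of Kelley's cutting-plane method [11]. Mutapcic and Boyd [15] prove its convergence for robust optimization, with a bound that is exponential in the dimension. The closest lower bounds known to us are the following.

- The classical example of Nemirovski, see [16, Section 3.3], takes exponentially many steps. It uses a nonpolyhedral function and an unfavorable choice among many optimal master solutions.
- Warmuth, Glocer, and Rätsch [18] give a bound for LPBoost that is linear in the dimension.
- Zhang and Sandholm [19] prove exponential bounds for the related double oracle method. For extensive-form games, which have compact linear programs, their bounds require adversarial tie-breaking.

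We are not aware of an earlier superpolynomial bound for budgeted uncertainty that is independent of tie-breaking, such as Klee and Minty [12] gave for the simplex method.

**Contributions of this paper** The price of robustness is the difference between the robust and the nominal optimum. We show that, in the worst case, SEPARATE recovers it in Γ equal steps, and that each step multiplies the number of rounds by about $|K|$.

For continuous capacities, step $a$ is reached within $|E|\binom{|K|}{a}$ rounds (Theorem 2.1). Our main result, Theorem 4.5, shows for fixed Γ that the method can stay within any fixed $\varepsilon$ of step $a-1$ for $|K|^a/\mathrm{polylog}|K|$ rounds. It uses the undirected model, the initial formulation, and the separation rule of [13], with every master problem solved to optimality. For one uncertain row, the exponent $a$ is exact (Theorem 3.4).

The construction makes SEPARATE evaluate an arbitrary game tree. This gives a PSPACE-hardness result (Corollary 4.7), in the spirit of the theorem of Fearnley and Savani [6] on the simplex method.

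**Outline** Section 2 states the method and the upper bound. Section 3 constructs a hard linear program with one uncertain row. Section 4 lifts it to networks and then treats arbitrary selection rules for integer capacities. Section 5 discusses the scope of the results.

## 2 Separation in the Γ-Model

### 2.1 Formulation

Let $G=(V,E)$ be an undirected graph with capacity costs $\kappa_e>0$. Each commodity $k\in K$ has a source, a sink, a nominal demand $\bar d^k\ge0$, and a deviation $\hat d^k\ge0$. Several commodities may have the same end nodes. A routing template $y^k$ is a unit flow from the source to the sink, and $y^k_e$ is its flow on $e$, summed over both directions.

Let $1\le\Gamma\le|K|$ be an integer. A *scenario* is a set $Q\subseteq K$ with $|Q|=\Gamma$. The problem is to minimize $\sum_e\kappa_ex_e$ over templates $y$ and capacities $x$ subject to

$$\sum_{k\in K}\bar d^ky^k_e+\sum_{k\in Q}\hat d^ky^k_e\le x_e\qquad\text{for all links }e\text{ and scenarios }Q.\tag{1}$$

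Capacities may be continuous or integer. We call $\hat d^ky^k_e$ the *load* of $k$ on $e$. For a vector $w$ we write $w(Q)=\sum_{k\in Q}w_k$. Logarithms are binary.

SEPARATE maintains a *master problem*. Initially it contains, in place of (1), only the nominal constraints $\sum_k\bar d^ky_e^k\le x_e$. Round $t=0,1,\dots$ has two steps.

1. Solve the master problem, and let $z_t$ be its value.
2. On every link $e$, choose a scenario $Q_e$ consisting of Γ largest loads. Add its constraint if it is violated.

The method stops when nothing is added. From then on we let $z_t$ equal the robust optimum $z^*$. If $z^*>z_0$, the *gap closed* in round $t$ is

$$g_t=\frac{z_t-z_0}{z^*-z_0}.$$

We also apply the method to linear programs with one uncertain capacity row,

$$\min\{\theta+c^{\mathsf T}p\;:\;p\in P,\ \theta\ge\theta_0,\ w(Q)\le\theta\text{ for all }|Q|=\Gamma\}.\tag{2}$$

Here $P$ is an explicitly given polytope in the nonnegative orthant, $c\ge0$, $\theta_0\ge0$, and $w$ consists of $N$ coordinates of $p$. Only the constraints $w(Q)\le\theta$ are separated.

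### 2.2 An Upper Bound

**Theorem 2.1.** *Let $a\in\{1,\dots,\Gamma\}$. With continuous capacities, $g_t\ge a/\Gamma$ for all $t\ge|E|\binom{|K|}{a}$. For problem (2), $z_t\ge(a/\Gamma)z^*$ for all $t\ge\binom Na$.*

*Proof.* Call a pair $(e,A)$ with $|A|=a$ *covered* if $A$ is contained in a scenario already added on $e$. In a given round, let $A_e\subseteq Q_e$ consist of $a$ largest loads. If some violated link has $(e,A_e)$ uncovered, the round covers a new pair. Hence there is a round $t\le|E|\binom{|K|}{a}$ in which every link is either not violated or has $(e,A_e)$ covered.

The set $A_e$ carries at least a fraction $a/\Gamma$ of the load of $Q_e$. In this round, therefore,

$$x_e\ge\sum_k\bar d^ky^k_e+\frac a\Gamma\sum_{k\in Q_e}\hat d^ky^k_e\qquad\text{for all }e.$$

The nominal cost of $y$ is at least $z_0$, and its robust cost is at least $z^*$. Thus $z_t\ge(1-a/\Gamma)z_0+(a/\Gamma)z^*$. The master values never decrease, which proves the first claim.

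For (2), the same count gives a round $t\le\binom Na$ in which $(p,\theta\Gamma/a)$ is feasible. This point costs at most $(\Gamma/a)z_t$. ∎

## 3 A Hard Robust Linear Program

Fix integers $1\le a\le\Gamma$, a power of two $q\ge\max\{\Gamma,2\}$, and $0<\varepsilon\le1/2$. Put

$$m=\Gamma+\lceil4/\varepsilon\rceil,\qquad\lambda=\frac{a-1}{\Gamma},\qquad\mu=1-\frac1m .$$

Then $\lambda<\mu<1$.

The master solutions will follow a depth-first search. Each cut must exclude a finished branch completely, including all fractional uses of it, while leaving every later point of the search feasible. It thus acts like the canonical cuts of Balas and Jeroslow [1]. To make it a most violated scenario, we encode the current path by the graph of a polynomial. Such graphs have small pairwise intersections, as in the codes of Kautz and Singleton [10].

### 3.1 The Search Polytope

Let $1\le n\le a\log q$, and let $\varphi$ be a Boolean circuit with $n$ inputs. The binary strings of length at most $n$ form a tree. For a leaf $u$, put $\mathrm{val}(u)=\varphi(u)$. An inner node has value 1 if one of its children has value 0, and value 0 otherwise.

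To evaluate an inner node $u$, first evaluate $u0$. If $\mathrm{val}(u0)=1$, also evaluate $u1$. Then $u$ is *finished*. Starting at the root, let $u^1,\dots,u^T$ be the evaluated nodes other than the root, in the order in which they finish.

For a node $u$ of length $i\ge1$ define

$$\mathrm{word}(u)=(u_1,\dots,u_i,\;2+\mathrm{val}(u),\;3,\dots,3)\in\{0,1,2,3\}^{n+1},$$

$$B(u)=\begin{cases}\{u_i\}&\text{if }\mathrm{val}(u)=1,\\ \{0,1,2\}&\text{if }\mathrm{val}(u)=0.\end{cases}$$

The cut for $u$ will forbid the letters in $B(u)$ at position $i$, provided that the preceding letters spell the parent of $u$.

Fix a binary basis of $\mathbb F_q$ and a set $R\subseteq\mathbb F_q$ of size Γ. Pad a binary string $g$ with zeros to length $a\log q$, and read it as the coefficients of a polynomial $f_g$ of degree less than $a$. Distinct strings of equal length give polynomials that agree on at most $a-1$ points.

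We use the usual linear description of Boolean gates [5]. All variables lie in $[0,1]$. Negation is $\gamma=1-\alpha$, and $\gamma=\alpha\wedge\beta$ stands for

$$\gamma\le\alpha,\qquad\gamma\le\beta,\qquad\gamma\ge\alpha+\beta-1 .$$

If the inputs of a circuit are integral, all its gates are forced to their correct values.

The polytope $P$ has three groups of variables.

**Letters.** There are variables $\xi_{i,v}$ for $1\le i\le n+1$ and $v\in\{0,1,2,3\}$. Write $\xi_i(B)=\sum_{v\in B}\xi_{i,v}$. We require

$$\begin{aligned}&\xi_i(\{0,1,2,3\})=1,&&\xi_i(\{2,3\})\le\xi_{i+1,3}\quad(i\le n),\\&\xi_{n+1}(\{0,1\})=0,&&\xi_{n+1,3}\ge\varphi(\xi_{1,1},\dots,\xi_{n,1}).\end{aligned}\tag{3}$$

The last right-hand side is the output gate of $\varphi$.

**Tests.** For $i\le n$, $r\in R$, and $s\in\mathbb F_q$, the variable $\psi_{i,r,s}$ is the output of a circuit that tests $f_g(r)=s$. Its only inputs are the bits $g=(\xi_{1,1},\dots,\xi_{i-1,1})$.

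**Loads.** Let $I$ be the set of tuples $k=(i,B,r,s)$ with $i\le n$, $B\in\{\{0\},\{1\},\{0,1,2\}\}$, $r\in R$, and $s\in\mathbb F_q$. For $k\in I$ set

$$\chi_k=\xi_i(B)\wedge\psi_{i,r,s},\qquad \chi'_k=\begin{cases}\chi_k\wedge\xi_{i+1,3}&\text{if }|B|=1,\\ \chi_k\wedge\xi_{i+1,2}&\text{if }|B|=3,\end{cases}$$

$$w_k=\lambda\,(1-\xi_i(B))+\mu\chi_k+(1-\mu)\chi'_k .\tag{4}$$

Each bit of $f_g(r)$ is a parity of bits of $g$. Hence $P$ has $q\cdot\mathrm{poly}(\Gamma,\log q,|\varphi|)$ variables and constraints. Every constraint involves a bounded number of variables and can be written with integer coefficients of size $\mathrm{poly}(m)$.

The word of a node $u$ satisfies (3) and determines all other variables. Denote the resulting point by $p(u)\in P$. If $u$ has length $i$ and parent $g$, define the scenario

$$S(u)=\{(i,B(u),r,f_g(r)):r\in R\}.$$

### 3.2 The Sequence of Cuts

**Lemma 3.1.** *Let $u\in\{u^1,\dots,u^T\}$ have length $i$ and parent $g$.*

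*(a) At $p(u)$, the loads in $S(u)$ equal 1, and all other loads are at most $\mu$.*

*(b) If $u'\in\{u^1,\dots,u^T\}$ finishes after $u$, then $p(u')$ satisfies $w(S(u))\le a-1$.*

*(c) If $p\in P$ satisfies $w(S(u))\le a-1$ and $\xi_{j,g_j}=1$ for all $j<i$, then $\xi_i(B(u))=0$.*

*Proof.* (a) At $p(u)$ every load is $0$, $\lambda$, $\mu$, or $1$, and it is 1 exactly if $\chi'_k=1$. For $k=(j,B,r,s)$ this requires that letter $j$ lies in $B$, and that letter $j+1$ is 3 if $|B|=1$ and 2 if $|B|=3$. These conditions hold exactly for $j=i$ and $B=B(u)$. The remaining condition is $s=f_g(r)$.

(b) If letter $i$ of $\mathrm{word}(u')$ is not in $B(u)$, all loads in $S(u)$ equal $\lambda$. Their sum is $a-1$.

Suppose that this letter is in $B(u)$. It is not 3, so the preceding letters form a binary string $g'$. We claim that $g'\ne g$. Otherwise $u'$ is $g$ or a descendant of $g$, and it finishes after $u$. There are two cases.

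- If $\mathrm{val}(u)=0$, then $u'=g$ and $\mathrm{val}(g)=1$, so letter $i$ is 3.
- If $\mathrm{val}(u)=1$, then $u'$ is $g$ or lies in the subtree of a later sibling of $u$, so letter $i$ exceeds $u_i$.

In both cases the letter is not in $B(u)$, which proves the claim. The load of $(i,B(u),r,f_g(r))$ is now zero unless $f_{g'}(r)=f_g(r)$. This happens for at most $a-1$ values of $r$.

(c) The inputs of $\psi_{i,r,f_g(r)}$ are integral, so this variable is 1. Hence $\chi_k=\xi_i(B(u))$ for all $k\in S(u)$. By (4),

$$w(S(u))\ge a-1+\Gamma(\mu-\lambda)\,\xi_i(B(u)).$$

Since $\mu>\lambda$, the assertion follows. ∎

Let $L_i=\sum_vv\,\xi_{i,v}$.

**Lemma 3.2.** *For $1\le t\le T$, the point $p(u^t)$ is the unique lexicographic minimizer of $(L_1,\dots,L_{n+1})$ over*

$$\{p\in P:\ w(S(u^h))\le a-1\text{ for all }h<t\}.$$

*Proof.* The point is feasible by Lemma 3.1(b). Let $(v_1,\dots,v_{n+1})=\mathrm{word}(u^t)$. Consider a feasible point with $\xi_{j,v_j}=1$ for all $j<i$. We show that $\xi_{i,v}=0$ for every $v<v_i$.

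If $i>1$ and $v_{i-1}\in\{2,3\}$, this follows from (3). Otherwise $g=(v_1,\dots,v_{i-1})$ is a node of the tree. If $g$ is a leaf, it follows from the second line of (3).

Let $g$ be an inner node. For $v_i=0$ there is nothing to show. In the other cases, the following children of $g$ have finished before $u^t$:

- if $v_i=1$, the child $g0$, with value 1;
- if $v_i=2$, both children, each with value 1;
- if $v_i=3$, a child with value 0.

Thus every $v<v_i$ belongs to $B(u)$ for a finished child $u$ of $g$, and Lemma 3.1(c) applies.

It follows that $L_i\ge v_i$, with equality only if $\xi_{i,v_i}=1$. Induction on $i$ fixes all letters of a lexicographic minimizer, and the letters fix the other variables. ∎

We need a standard fact to obtain a single linear objective.

**Lemma 3.3.** *Let a polytope be given by any number of inequalities, and let $F_0,\dots,F_r$ be linear functions. Suppose that each inequality and function has encoding length at most $\ell$. There is $\delta_0=2^{-\mathrm{poly}(\ell)}$, depending only on $\ell$, such that for $0<\delta\le\delta_0$ the minimizers of $\sum_i\delta^iF_i$ are the lexicographic minimizers of $(F_0,\dots,F_r)$.*

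*Proof.* Vertices have encoding length polynomial in $\ell$, regardless of the number of inequalities [17, Theorem 10.2]. So for some $H=2^{\mathrm{poly}(\ell)}$, the values of any $F_i$ at two vertices are equal or differ by an amount in $[1/H,H]$. For $\delta\le1/(3H^2)$, both objectives order the vertices in the same way. Both sets of minimizers are faces, so they coincide. ∎

**Theorem 3.4.** *There is a problem (2) with $N\le4a\Gamma q\log q$ and encoding length $\mathrm{poly}(q,1/\varepsilon)$ with the following property. In each of the first $q^a$ rounds, the master optimum and the most violated scenario are unique, and*

$$z_t\le\Big(\frac{a-1}{\Gamma}+\varepsilon\Big)z^* .$$

*Proof.* Take $n=a\log q$, and let $\varphi(u)=1$ exactly if $u$ ends in an even number of ones. By induction from the leaves, the same rule gives the value of every node. Every left child then has value 1, so the whole tree is evaluated and

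$$T=2^{n+1}-2\ge q^a.\tag{5}$$

Add Γ further loads that are fixed to $\mu$. Then $N=3n\Gamma q+\Gamma$ and $z^*\ge\mu\Gamma$. Set $\theta_0=a-1$ and minimize $\theta+\sum_i\delta^iL_i$.

Optimal master solutions have $\theta\le\Gamma$, so Lemma 3.3 gives one $\delta$ for all master problems. Choose it so that also $\sum_i\delta^iL_i\le1/m$ on $P$. By Lemmas 3.1(a) and 3.2 and induction, round $t-1$ has the unique optimum $(p,\theta)=(p(u^t),a-1)$ and adds $S(u^t)$. Its value, divided by $z^*$, is at most

$$\frac{a-1+1/m}{\mu\Gamma}\le\lambda+\frac2{m-1}\le\lambda+\varepsilon.\qquad∎$$

For fixed Γ and $\varepsilon<1/\Gamma$, the worst-case number of rounds needed to reach $(a/\Gamma)z^*$ in (2) therefore lies between $\Omega((N/\log N)^a)$ and $O(N^a)$.

## 4 Lifting to Networks

In a network, the initial master problem routes every commodity on a shortest path, independently of the others. The constraints of $P$ are not available. We let SEPARATE generate them in a short opening phase, after which it follows the sequence of Section 3. Simulating linear programs by flows that are forced to be equal goes back to Itai [9].

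### 4.1 A Partitioning Form

Add to $P$ the variables $\omega_k=1/m+\mu w_k$ for $k\in I$. They lie in $[1/m,1]$, and $\omega_k=1$ exactly if $w_k=1$.

**Lemma 4.1.** *The polytope $P$ is affinely isomorphic to a polytope*

$$Z=\{\zeta\in\mathbb R^J_+:\ \zeta(A)=1\text{ for all }A\in\mathcal A\}$$

*with the following properties.*

*(a) Each variable of $P$ is a coordinate of $Z$. The number of variables and constraints grows by a factor $\mathrm{poly}(m)$.*

*(b) Each $j\in J$ lies in $n_j\in\{1,2,3\}$ sets of $\mathcal A$. Each set has at most $\tau$ elements, where $3\le\tau\le\mathrm{poly}(m)$.*

*(c) There are pairwise disjoint* marked *sets $A_{k,h}=\{j,j'\}\in\mathcal A$, for $k\in I$ and $h\in\{1,2\}$, with $\zeta_j=\omega_k$ and $\zeta_{j'}=1-\omega_k$.*

*(d) The images of the points $p(u)$ have a common denominator of size $\mathrm{poly}(m)$.*

*Proof.* For each variable $\alpha$ introduce its complement by $\alpha+\bar\alpha=1$. Using complements, write each inequality of $P$ as $\sum_\alpha b_\alpha\alpha\le b_0$ with nonnegative integers $b_\alpha$ and $b_0$. Choose an integer $M=\mathrm{poly}(m)$ that exceeds every $b_0$ and every $\sum_\alpha b_\alpha$.

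Introduce $\iota$ by $M\iota=1$. For each variable or complement $\alpha$, introduce $\alpha^\circ=\alpha/M$ by $M\alpha^\circ+\bar\alpha=1$. With a new slack variable $\sigma\ge0$, the inequality becomes

$$\sum_\alpha b_\alpha\alpha^\circ+(M-b_0)\iota+\sigma=1 .$$

For each $k$, add two further copies of the equation $\omega_k+\bar\omega_k=1$ and mark them.

Finally, replace each occurrence of a variable, counted with multiplicity, by a copy of its own. Tie consecutive copies $\alpha_1,\alpha_2$ together by $\alpha_1+\gamma=1$ and $\gamma+\alpha_2=1$, with a new variable $\gamma$. All variables are affine functions of the original ones, and the properties hold with $\tau=2M+1$. ∎

By König's edge coloring theorem, we can color the incidences $(A,j)$, $j\in A$, with colors $1,\dots,\tau$ so that no color is repeated at a set or at an element.

### 4.2 The Network

Let $W\ge4$ be a power of two, to be fixed below, and put $\delta=1/W$. Using one copy of each letter variable, write $\sum_i\delta^iL_i=\sum_jc_j\zeta_j$. Then $0\le c_j\le1$.

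**Mobile commodities.** There are three kinds.

- Each $A\in\mathcal A$ gives an *equation commodity* with deviation 1.
- Each $h\in\{1,2\}$ gives Γ *reserve commodities* with deviation $\mu$.
- Each $j\in J$ gives a *starter* with deviation 1.

The reserve commodities and the commodities of marked sets are called *long*. The others are *short*. Every node will have a height. Each mobile commodity has its own source at height 0. It has its own sink at height $7+W$ if it is long and at height 9 if it is short.

**Special links.** The following links have pairwise distinct end nodes.

| Link | Lower end | Upper end |
|---|---|---|
| *variable link* $e_j$, for $j\in J$ | $1$ | $1+n_j+c_j$ |
| *trunks* 1 and 2 | $6$ | $6+W$ |
| private *traps* $0,\dots,\tau$ of each long commodity | $6$ | $6+W$ |
| private *traps* $0,\dots,\tau$ of each short commodity | $6$ | $8$ |

**Routes.** We describe a route by its list of special links. The *regular routes* are:

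- $(e_j)$ for each $j\in A$, if $A$ is unmarked;
- $(e_j,\text{trunk }h)$ and $(e_{j'},\text{trunk }3-h)$ for $A_{k,h}=\{j,j'\}$;
- $(\text{trunk }h)$ for a reserve commodity of index $h$;
- the empty list for a starter.

Every mobile commodity also has *opening routes* $\ell=0,\dots,\tau$. Opening route $\ell$ is $(e_j,\text{trap }\ell)$ in two cases: the commodity is the starter of $j$ and $\ell=0$, or it belongs to a set $A\ni j$ and $(A,j)$ has color $\ell$. In all other cases it is $(\text{trap }\ell)$.

We complete each route to a path from its source to its sink by *connectors*, traversing special links upward. A connector consists of two links and a new middle node at the average height of its ends. Routes that need a connector between the same two nodes share it. The last connector of a route belongs to that route alone.

**Residents.** A *resident* of a link is a commodity from its lower to its upper end. We place

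- Γ residents with deviation 2 on each connector link,
- $\Gamma-1$ residents with deviation 2 on each variable link,
- Γ residents with deviation $\beta=1/m+\mu\lambda<1$ on each trunk.

**Demands and costs.** All commodities have nominal demand $D=2W+20$. The cost of a link is the height difference of its ends, with one adjustment. Give each regular route a *toll* of $1/2$, and give opening route $\ell$ a toll of $\ell/(2\tau+2)$. Add $1/D$ times the toll to the cost of the last link of the route.

The resulting instance satisfies $|E|+|K|\le q\cdot\mathrm{poly}(m,\log q,|\varphi|)$. Until Theorem 4.5, capacities are continuous.

**Lemma 4.2.** *Whichever constraints (1) have been added, an optimal master solution sends each mobile commodity along its routes and each resident along its own link.*

*Proof.* The listed routes are the only ascending paths between the end nodes of a mobile commodity. Indeed, a trap leads only to the sink of its owner, and only sinks of long commodities can be reached from a trunk. Each variable link leads to at most one trunk, because the marked sets are disjoint. A resident has only one ascending path.

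Decompose a template into paths and cycles. Deleting a cycle lowers the cost. Every link has height difference at least $1/2$. So, without tolls, a path that is not ascending is at least 1 longer than an ascending path with the same ends.

Moving flow from such a path to an ascending one saves at least $D-1/2$ per unit in nominal cost. Deviations are at most 2, and ascending paths cost at most $W+8$. The cost of protection therefore rises by at most $2(W+8)<D-1/2$ per unit. ∎

Up to an additive constant, the master objective is thus

$$\text{tolls paid by mobile commodities}\;+\;\sum_e\kappa_e\max_{Q\text{ added on }e}\ \sum_{k\in Q}\hat d^ky_e^k,\tag{6}$$

where an empty maximum is zero. Opening route 0 has no toll, so the constant is $z_0$.

### 4.3 The Run of SEPARATE

**Lemma 4.3.** *In round $\ell\le\tau$, the unique master optimum sends every mobile commodity along opening route $\ell$. After round $\tau$, the added scenarios are exactly the following:*

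- *on each connector link and each trunk, its residents;*
- *on each trap, one scenario containing its owner;*
- *on each $e_j$, its residents together with one mobile commodity, for every mobile commodity that has a route through $e_j$.*

*Proof.* We use induction on $\ell$. In round 0 only tolls matter. In later rounds the residents contribute a constant to (6), which we subtract.

An opening route with index below $\ell$ has a trap whose constraint is already present. Flow on it costs at least $\min\{2,\mu W\}=2$ per unit. Every other route costs at least its toll. Among these routes, opening route $\ell$ has the strictly smallest toll.

If all commodities use opening route $\ell$, they pay only these tolls. The current traps have no added constraints, and no earlier visitor of a variable link is on that link now. Hence this solution is the unique optimum.

In round 0, the residents are the Γ largest loads on connector links and trunks, and their constraints are added. These links are not violated again up to round $\tau$. A trap is violated precisely in the round in which its owner uses it. The other members of its scenario are irrelevant by Lemma 4.2.

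A variable link has exactly one visitor in round 0 and, by the coloring, at most one in each later round. If there is a visitor, it forms the unique most violated scenario together with the residents. If there is none, the constraint from round 0 already covers the residents, and nothing is added. ∎

**Lemma 4.4.** *For every sufficiently large $W$, where the threshold has polynomial encoding length, the following holds for $1\le t\le T$. Round $\tau+t$ has a unique master optimum, which uses only regular routes. In it, each equation commodity $A$ sends $\zeta_j$ through $e_j$ for $j\in A$, where $\zeta$ is the image of $p(u^t)$. The round adds the scenario $\{A_{k,h}:k\in S(u^t)\}$ on trunk $h$, for $h=1,2$, and nothing else.*

*Proof.* We use induction on $t$. Let $\theta_h$ be the maximum in (6) for trunk $h$. Let $\zeta_j$ be the largest flow of a mobile commodity through $e_j$. By Lemma 4.3, the objective is, up to a constant,

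$$WF_0+F_1+\sum_i\delta^iL_i(\zeta),$$

where

$$F_0=\theta_1+\theta_2+\sum_{k\text{ long}}\hat d^k\cdot(\text{flow of }k\text{ on opening routes}),$$

$$F_1=\sum_jn_j\zeta_j+2\sum_{k\text{ short}}(\text{flow of }k\text{ on opening routes})+\text{tolls}.$$

Treat $\theta_h\le\Gamma$ and $\zeta_j\le1$ as variables that bound the respective maxima from above. Together with the route flows they range over a polytope. Neither its inequalities nor the functions $F_0,F_1,L_i$ depend on $W$. By Lemma 3.3, for large $W$ the master problem minimizes $(F_0,F_1,L_1,\dots,L_{n+1})$ lexicographically.

The residents of the trunks give $F_0\ge2\Gamma\beta$. Equality holds exactly if $\theta_1=\theta_2=\Gamma\beta$ and the long commodities use only regular routes. Assume this.

We have $\sum_jn_j\zeta_j=\sum_{A}\zeta(A)$, and $\zeta(A)$ is at least the flow of $A$ on regular routes. A unit of opening flow contributes at least 2 to $F_1$, which exceeds $1+1/2$. Hence

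$$F_1\ge|\mathcal A|+\tfrac12\,(\text{number of mobile commodities}).$$

Equality holds exactly if no opening route is used and every $A$ sends $\zeta_j$ through $e_j$ for all $j\in A$. In that case $\zeta\in Z$, and $\zeta$ determines all flows.

If both equalities hold, the trunk constraints belonging to an earlier node $u$ read $\omega(S(u))\le\Gamma\beta$. This is equivalent to $w(S(u))\le a-1$. By Lemma 3.2, both equalities can be attained, and the unique lexicographic minimizer is the image of $p(u^t)$.

Now consider the loads on trunk $h$ at this point.

- The commodity $A_{k,h}$ has load $\omega_k$, which equals 1 exactly for $k\in S(u^t)$.
- The commodity $A_{k,3-h}$ has load $1-\omega_k\le\mu$.
- Its reserve commodities have load $\mu$, and its residents have load $\beta$.

So the stated scenario is the unique maximizer. It is violated because $\Gamma>\Gamma\beta$. On every other link, Lemma 4.3 shows that a maximizing scenario is already present. ∎

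**Theorem 4.5.** *Let $1\le a\le\Gamma$, let $q\ge\max\{\Gamma,2\}$ be a power of two, and let $0<\varepsilon\le1/2$. There is an undirected Γ-robust network design instance with*

$$|E|+|K|\le q\,\big((\Gamma\log q)/\varepsilon\big)^{O(1)}$$

*and integer data of encoding length $\mathrm{poly}(q,1/\varepsilon)$ with the following property. In every round $t\le q^a$, the master problem has a unique optimum, SEPARATE adds a constraint, and*

$$g_t\le\frac{a-1}{\Gamma}+\varepsilon .$$

*This holds for every way of breaking ties among equal loads, and for both continuous and integer capacities.*

*Proof.* Use $n$ and $\varphi$ from Theorem 3.4, so that $T\ge q^a$ by (5). Let $C=20\Gamma|E|+|K|$, which does not depend on $W$. Take $W\ge2C/\varepsilon$ and large enough for Lemma 4.4. Lemmas 4.3 and 4.4 then describe rounds $0,\dots,\tau+T$.

In the rounds of Lemma 4.4, the traps are unused and the trunks contribute $2\Gamma\beta W$ to (6). Every other link costs at most 10 and has scenario load at most $2\Gamma$. Together with the tolls, these links contribute at most $C$. Since the master values never decrease,

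$$z_t-z_0\le2\Gamma\beta W+C\qquad\text{for all }t\le\tau+T .$$

Lemma 4.2 also applies to the complete problem. Each unit of a reserve commodity of index $h$ passes through trunk $h$ or through one of its private traps. All these links cost $W$, and the Γ reserve commodities of index $h$ form a scenario. Therefore

$$z^*-z_0\ge2\Gamma\mu W .\tag{7}$$

It follows that

$$g_t\le\frac\beta\mu+\frac CW\le\lambda+\frac1{m-1}+\frac\varepsilon2\le\lambda+\varepsilon .$$

By Lemma 4.1(d), the demands and the optimal capacities of all these rounds have a common denominator of polynomial size. Multiply all demands by it, and scale the costs to integers. This changes neither the optimal templates nor $g_t$.

The unique continuous optima now have integral capacities, so they are also the unique optima of the integer master problems. Integrality can only increase $z^*$, and the bound on $g_t$ remains valid. ∎

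Taking $a=\Gamma$, with $q$ either large or as small as allowed, gives the next statement.

**Corollary 4.6.** *For every fixed Γ, there are instances on which SEPARATE adds $\binom{|K|}{\Gamma}/\mathrm{polylog}|K|$ scenarios on a single link. If Γ is part of the input, there are instances of encoding length $\ell$ on which it takes $2^{\ell^{\Omega(1)}}$ rounds. Both statements hold with continuous capacities, where DUALIZE is a single linear program of polynomial size.*

**Corollary 4.7.** *Let Γ be part of the input. Given an instance, a link, and two scenarios, it is PSPACE-hard to decide which of them SEPARATE adds first on that link. This holds under the promise that one of them is added and that all master optima until then are unique.*

*Proof.* Two consecutive levels of our tree compute a disjunction of conjunctions. Deciding from $\varphi$ whether the node $0$ has value 1 therefore includes the evaluation of quantified Boolean formulas.

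Given $\varphi$ with $n\ge2$ inputs, take $\Gamma=a=n$, $\varepsilon=1/2$, and the smallest admissible $q$. The network can be constructed in polynomial time. The node $0$ is the first node of length 1 to finish. Its scenario $S(0)$ is $\{(1,\{0\},r,0):r\in R\}$ if its value is 1, and $\{(1,\{0,1,2\},r,0):r\in R\}$ otherwise. Neither set belongs to a longer node. Apply Lemma 4.4 to trunk 1. ∎

**Remark 4.8.** With continuous capacities, good scenarios for the networks of Theorem 4.5 are easy to name. Adding the two reserve scenarios after round $\tau$ already forces the bound (7). The solutions of Lemma 4.4 show that $z^*-z_0\le2\Gamma W+C$. So these two constraints would close a fraction $1-\varepsilon$ of the gap. SEPARATE passes them over because another scenario is always slightly more violated.

### 4.4 Integer Capacities

With integer capacities, a good small set of scenarios need not exist. The following elementary example applies to every selection rule.

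**Proposition 4.9.** *For $N>\Gamma$, there is an instance with unit costs, integer capacities, and $N+2$ commodities such that $z^*>z_0$. It has a link with $\binom N\Gamma$ constraints (1) such that deleting any one of them lowers the optimum to $z_0$.*

*Proof.* Take two disjoint links $e_h=\{u_h,v_h\}$, $h=1,2$. For $k\le N$, join a source $s^k$ to $u_1$ and $u_2$, and a sink $t^k$ to $v_1$ and $v_2$. These commodities have $\bar d=1/(4N)$ and $\hat d=\bar d/(2\Gamma)$. Add commodities from $u_1$ to $v_1$ and from $u_2$ to $v_2$, without deviation, whose nominal demands are

$$1-\Gamma\bar d-(\Gamma-1)\hat d\qquad\text{and}\qquad1-(N-\Gamma)\bar d-\Gamma\hat d .$$

Both exceed $1/2$, so $x_{e_1}+x_{e_2}\ge2$. Every $s^k$ and $t^k$ needs an incident unit of capacity. Hence every nominally feasible design costs at least $2N+2$.

At equality, all $s^k$ and $t^k$ are leaves of the installed network. Then $x_{e_1}=x_{e_2}=1$, and each commodity uses exactly one of these two links. The nominal constraint allows at most $N-\Gamma$ uncertain commodities on $e_2$. So at least Γ of them use $e_1$, and a scenario formed by Γ of these overloads it. Thus $z^*>2N+2$.

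Now delete the constraint on $e_1$ for one set $Q$ of Γ uncertain commodities. Route $Q$ over $e_1$ and the other uncertain commodities over $e_2$. Every remaining scenario on $e_1$ contains at most $\Gamma-1$ members of $Q$. The resulting design is feasible and costs $2N+2$. ∎

## 5 Concluding Remarks

The binomial growth suggested by the experiments in [13] does occur in the worst case, even for the linear relaxation. For fixed Γ, closing $a$ of the Γ parts of the gap can take about $|K|^a$ rounds. With continuous capacities, it never takes more than $|E|\,|K|^a$. In that case the difficulty is caused by the rule of adding the most violated scenario. With integer capacities, it can be caused by the scenario formulation itself.

These results have three limitations.

- Our networks use large numbers, and their nominal cost dominates the total cost. Theorem 4.5 concerns the price of robustness, whereas Theorem 3.4 concerns the entire objective value. Neither predicts the behavior on measured traffic.
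- We have not determined whether the factor $|E|$ in Theorem 2.1 is necessary.
- Theorems 3.4 and 4.5 assume exact master solutions and separation at those solutions. They do not apply to the ellipsoid method [8], to level methods [14], or to scenario selection by online learning [2].

## References

[1] E. Balas and R. Jeroslow. Canonical cuts on the unit hypercube. *SIAM Journal on Applied Mathematics*, 23:61–69, 1972.

[2] A. Ben-Tal, E. Hazan, T. Koren, and S. Mannor. Oracle-based robust optimization via online learning. *Operations Research*, 63:628–638, 2015.

[3] D. Bertsimas, I. Dunning, and M. Lubin. Reformulation versus cutting-planes for robust optimization. *Computational Management Science*, 13:195–217, 2016.

[4] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52:35–53, 2004.

[5] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8:96–97, 1979.

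[6] J. Fearnley and R. Savani. The complexity of the simplex method. In *Proc. of STOC*, 2015.

[7] M. Fischetti and M. Monaci. Cutting plane versus compact formulations for uncertain (integer) linear programs. *Mathematical Programming Computation*, 4:239–273, 2012.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] A. Itai. Two-commodity flow. *Journal of the ACM*, 25:596–611, 1978.

[10] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10:363–377, 1964.

[11] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8:703–712, 1960.

[12] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[13] A. M. C. A. Koster, M. Kutschka, and C. Raack. Robust network design: Formulations, valid inequalities, and computations. Preprint, August 2011.

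[14] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69:111–147, 1995.

[15] A. Mutapcic and S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software*, 24:381–406, 2009.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[18] M. K. Warmuth, K. Glocer, and G. Rätsch. Boosting algorithms for maximizing the soft margin. In *Proc. of NIPS*, 2007.

[19] B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. In *Proc. of IJCAI*, 2024.
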